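\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\noindent{\bf Proof: }}{\hfill$\Box$\medskip}

\def\QQ{\mathbb{Q}}\def\RR{\mathbb{R}}\def\CC{\mathbb{C}}
\def\PP{\mathbb{P}}\def\KK{\mathbb{K}}\def\bA{\mathbb{A}}
\def\cH{\mathcal{H}}\def\cP{\mathcal{P}}\def\cX{\mathcal{X}}
\def\x{\mathbf{x}}\def\p{\mathbf{p}}\def\w{\mathbf{w}}
\def\eps{\varepsilon}\def\rank{{\rm rank}\,}\def\sfG{{\sf G}}

\title{Real root finding for rank defects in\\ arbitrary linear Hankel matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $H(\x)=H_0+x_1H_1+\cdots+x_nH_n$ be an $m\times m$ linear Hankel matrix with rational coefficients, and let $1\le r\le m-1$. We give a deterministic algorithm which, with no assumption on $H$, computes a point in every connected component of $\{\x\in\RR^n:\rank H(\x)\le r\}$. It returns at most $\Delta$ points and uses $(mn)^{O(1)}\Delta^2$ arithmetic operations in $\QQ$, where
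\[
\Delta\le\min\Big\{3^r\tbinom{2m-r-1}{r},\ 4^{\min(n,r)}\tbinom{n+r+1}{r}\Big\}.
\]
The earlier algorithm of Henrion, Naldi and Safey El Din is probabilistic and needs smooth incidence varieties. For $r=m-1$ and $n=m$, its complexity bound is $64^m$ and ours is $9^m$, up to polynomial factors. The bound $\Delta$ exceeds the largest possible number of components by a factor of at most $(r+1)4^r$. Under the earlier smoothness assumption, we also give a probabilistic algorithm whose degree bound is never larger than the earlier one.
\end{abstract}

\section{Introduction}

\paragraph*{Problem statement and motivation}
Fix Hankel matrices $H_0,\dots,H_n\in\QQ^{m\times m}$ and an integer $1\le r\le m-1$. Put $H(\x)=H_0+x_1H_1+\cdots+x_nH_n$ and
\[
\cH_r=\{\x\in\CC^n:\rank H(\x)\le r\}.
\]
We want an exact description of a finite subset of $\cH_r$ that meets all connected components of $\cH_r\cap\RR^n$. The case $r=0$ is linear algebra, and we leave it aside.

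This problem was posed in \cite{HNS15}, with rank minimization and Hankel spectrahedra in view. In both applications one often looks for a rank lower than a dimension count predicts. For example, a generic $H$ with $n<2m-2r-1$ has $\cH_r=\emptyset$, so in this range every instance that has a solution is degenerate. An algorithm that accepts all inputs is therefore needed.

\paragraph*{Related works and state-of-the-art}
The closest work is that of Henrion, Naldi and Safey El Din \cite{HNS15}. Their algorithm is probabilistic and assumes a regularity condition on $H$, called Property $\sfG$ (see Section~\ref{sec:regular}). It returns at most
\begin{equation}\label{eq:old}
\binom{2m-r-1}{r}+\sum_{k=2m-2r}^{n}\ \sum_{p=0}^{r}\delta(m,k,p)
\end{equation}
points, in time essentially quadratic in this number, where
\[
\delta(m,k,p)=\sum_\ell\binom{2m-p-1}{k-\ell}\binom{k-1}{2m-2p-2+\ell}\binom p\ell .
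\]
Their algorithms for unstructured matrices \cite{HNS16,HNSlow} also assume genericity. In \cite{HNSdeg} they treat degenerate semidefinite programs, but the goal there is a minimizer on a spectrahedron and not a sample of a rank locus. Later work gave solvers for multi-homogeneous and determinantal systems \cite{SS18,HSSV} and bit complexity estimates for sampling smooth real algebraic sets \cite{EGS}. Arbitrary real algebraic sets can be sampled by deformation methods \cite{BPR,RRS,JPS}. For our problem these give bounds such as $m^{O(n)}$ or $m^{O(1)}2^{O(n+r)}$, which remain exponential when $r$ is fixed.

A second line of work concerns the nearest Hankel matrix of low rank. Ottaviani, Spaenlehauer and Sturmfels \cite[Section 4]{OSS} computed the generic number of critical points, known as the Euclidean distance degree. The critical equations form a cubic multiparameter eigenvalue problem; see \cite{VLD} and its references, and \cite{LS} for the underlying duality. Related counts and numerical homotopies appear in \cite{LKD,PV}.

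\paragraph*{Methodology and main results}
Set $c=2m-2r-1$ and
\[
\Delta_1=\sum_{i=0}^r\binom{c+i-1}{i}3^i,\qquad
\Delta_2=\sum_{i=0}^r\binom ni\binom{r+1}{i+1}4^i,\qquad
\Delta=\min(\Delta_1,\Delta_2).
\]
Our main result (Theorems~\ref{thm:correct} and~\ref{thm:cost}) is a \emph{deterministic} algorithm that solves the problem for \emph{every} $H$. It returns at most $\Delta$ points and performs
\[
(mn)^{O(1)}\Delta^2
\]
operations. As in \cite{HNS15}, we count arithmetic operations in $\QQ$; we make no claim about bit complexity.

This cost is polynomial when $r$ or $n$ is fixed, and it is always at most $(mn)^{O(1)}28.2^m$. For $r=m-1$ we have $\Delta_1=(3^m-1)/2$, whereas
\[
\delta(m,m,m-1)\ge\sum_\ell\binom{m-1}{\ell}^3\ge 8^{m-1}/m^2 .
\]
So at $n=m$ the complexity bound drops from $64^m$ to $9^m$, up to polynomial factors. Moreover, for all $m,n,r$ there is an input with at least $\Delta/((r+1)4^r)$ connected components (Proposition~\ref{prop:bounds}). For fixed $r$, the bound on the number of output points is thus optimal up to a constant.

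When $n$ is close to $c$, the bound $\Delta$ can exceed \eqref{eq:old}, which covers regular inputs only. For such inputs, Theorem~\ref{thm:regular} gives a probabilistic algorithm whose degree bound is at most both $\Delta_1$ and \eqref{eq:old}.

The main algorithm replaces the constraints by a penalty depending on a parameter $t$. The penalized problem has Lagrange multipliers however singular $\cH_r$ is, and its local minimizers approach every component as $t\to0$. We choose the weights so that, as $t\to\infty$, \emph{all} solutions of the critical equations can be written down and are simple, whatever $H$ is. One family thus serves both as a regularization and as a symbolic homotopy, and no generic choice is needed. We build two such families, with $\Delta_1$ and $\Delta_2$ solutions.

Several ingredients are known. The number $\Delta_1$ is the Euclidean distance degree of \cite{OSS}, and our first system has the cubic shape found in \cite{VLD}. What we add is the choice of weights that solves it explicitly, and its use for arbitrary affine sections. Our second family borrows from \cite{JPS} the use of a Cauchy matrix in a start system. The passage to the limit follows \cite{RRS,JPS,SS18}, and coordinates are recovered by Kronecker's differentiation trick, as in \cite{GLS}.

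\paragraph*{Structure of the paper}
Section~\ref{sec:prelim} collects notation and three lemmas. Section~\ref{sec:algo} presents the algorithm and derives its correctness from two propositions, whose proofs occupy Sections~\ref{sec:first} and~\ref{sec:second}. The cost and the lower bounds are in Section~\ref{sec:cost}. Section~\ref{sec:regular} treats regular inputs, and Section~\ref{sec:compare} compares degrees on examples.

\section{Notation and preliminaries}\label{sec:prelim}

\paragraph*{Basic notations}
Throughout, $M=c+r=2m-r-1$ and $N=c+2r=2m-1$. We write $\cP_k$ for the space of polynomials of degree at most $k$ in a variable $\theta$. The degree of a reduced rational function is the larger of the degrees of its numerator and denominator. We put $\eps=1/t$, and $\KK$ is the algebraically closed field of Puiseux series in $\eps$ over $\CC$. We use two forms of B\'ezout's inequality.
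\begin{itemize}
\item[(B1)] The degrees of the irreducible components of a linear section of a projective variety $W$ add up to at most $\deg W$ \cite[Example 8.3.1]{Fulton}.
\item[(B2)] Let the variables be split into blocks of sizes $n_1,n_2,\dots$, and let $f_1,\dots,f_k$ be polynomials, with $f_i$ of degree at most $d_{ij}$ in block $j$. The components of codimension $k$ of their zero set have total degree at most the sum of the coefficients of $\prod_i\sum_jd_{ij}\vartheta_j$ modulo the powers $\vartheta_j^{n_j+1}$ \cite[Proposition 3]{SS18}.
\end{itemize}
Products, gcds, resultants and Pad\'e approximants of univariate polynomials are computed deterministically in quasi-linear time, and so are products of bivariate polynomials \cite{GG}.

\paragraph*{Hankel structure}
We identify a linear form $h$ on $\cP_{N-1}$ with the Hankel matrix $(h(\theta^{i+j}))_{0\le i,j<m}$, and speak of the rank of $h$. The matrix $H_k$ corresponds to a form $h_k$, and $H(\x)$ to $h_\x=h_0+\sum_kx_kh_k$. The evaluation $e_a:f\mapsto f(a)$ has rank one. We denote by $\cX_r$ the set of real forms of rank at most $r$.

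For $0\le p\le m-1$, let $\tilde H_p(h)$ be the $(N-p)\times(p+1)$ matrix of the pairing $(z,y)\mapsto h(zy)$ on $\cP_{N-1-p}\times\cP_p$. We abbreviate $\tilde H_r$ to $\tilde H$. By \cite[Corollary 2.2]{Conca}, as recalled in \cite[Section 2]{HNS15}, for $k\le p$ we have
\begin{equation}\label{eq:rank}
\rank h\le k\iff\rank\tilde H_p(h)\le k .
\end{equation}
In particular, $\rank h\le p$ if and only if $\tilde H_p(h)y=0$ for some $y\ne0$. If $L_1,\dots,L_M\in\cP_{M-1}$ is the Lagrange basis for the nodes $1,\dots,M$, then $\tilde H(h)y=0$ means that $h(yL_j)=0$ for all $j$.

\begin{lemma}\label{lem:normal}
(a) If $\rank h=r$, $y\neq0$ and $\tilde H(h)y=0$, then the left kernel of $\tilde H(h)$ is $y\,\cP_{c-1}$.

(b) Let $h$ be a local minimizer on $\cX_r$ of a smooth function whose differential at $h$ is $h'\mapsto h'(\xi)$, with $\xi\in\cP_{N-1}$. Then there are real $y\in\cP_r\setminus\{0\}$ and $g\in\cP_{c-1}$ such that $\tilde H(h)y=0$ and $\xi=y^2g$.
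\end{lemma}
\begin{proof}
(a) By \eqref{eq:rank}, the left kernel has dimension $M-r=c$. It contains $yg$ for each $g\in\cP_{c-1}$, because $g\,\cP_r\subset\cP_{M-1}$.

(b) Take a real $y\ne0$ with $\tilde H(h)y=0$. If $\rank h<r$, then $\cX_r$ contains the line $h+\RR e_a$ for each $a\in\RR$. Hence $\xi(a)=0$ for all $a$, and we take $g=0$.

Suppose now that $\rank h=r$. The pair $(h,y)$ is a local minimizer under the constraints $\tilde H(h)y=0$. The combination of these constraints given by $z\in\cP_{M-1}$ has differential $(h',y')\mapsto h'(yz)+h(y'z)$, which is nonzero when $z\ne0$. So a Lagrange multiplier $z$ exists. It satisfies $\xi=yz$ and lies in the left kernel, and (a) gives $z=yg$.
\end{proof}

\paragraph*{Penalty functions}
The next lemma is a local version of the classical convergence argument for penalty methods.

\begin{lemma}\label{lem:penalty}
Let $E$ be a closed subset of a Euclidean space. For $t>0$, let $\Phi_t(\x,\omega)$ be a continuous function on $\RR^n\times E$ with compact sublevel sets. Assume that:
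\begin{itemize}
\item[(i)] $\Phi_t\ge\alpha\|\x\|^2$ for a constant $\alpha>0$;
\item[(ii)] for each $\x\in\cH_r\cap\RR^n$, $\min_\omega\Phi_t(\x,\omega)$ stays bounded as $t\to0$;
\item[(iii)] if $t_i\to0$, $\x_i\to\x$ and $\Phi_{t_i}(\x_i,\omega_i)$ is bounded, then $\x\in\cH_r$.
\end{itemize}
Then for each connected component $C$ of $\cH_r\cap\RR^n$ there are $t_i\to0$ and local minimizers $(\x_i,\omega_i)$ of $\Phi_{t_i}$ such that $\x_i$ converges to a point of $C$.
\end{lemma}
\begin{proof}
Pick $\bar\x\in C$ and $b$ with $\min_\omega\Phi_t(\bar\x,\omega)\le b$ for small $t$. Let $B$ be the closed ball $\alpha\|\x\|^2\le b+1$; it contains $\bar\x$. Since there are finitely many components, $C\cap B$ and $(\cH_r\setminus C)\cap B$ are disjoint compact sets. Let $\Omega$ be a compact neighbourhood of the first in $B$ that avoids the second.

Let $(\x_t,\omega_t)$ minimize $\Phi_t$ on $\Omega\times E$. The minimum is at most $b$ for small $t$. Choose $t_i\to0$ such that $\x_{t_i}$ has a limit $\x^*$. By (iii), $\x^*\in C$. By (i), $\x^*$ is interior to $B$, and hence to $\Omega$. So for large $i$ these points are local minimizers on $\RR^n\times E$.
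\end{proof}

\paragraph*{Deformations}
To a list $\x^{(1)},\dots,\x^{(D)}\in\KK^n$ we attach the polynomial
\[
P(t,T,\Lambda)=\prod_{\nu=1}^D\big(T-\Lambda\cdot\x^{(\nu)}\big),\qquad\Lambda=(\Lambda_1,\dots,\Lambda_n).
\]
We call the list a \emph{deformation of order $D$} of $(H,r)$ if the following hold.
\begin{itemize}
\item[(D1)] The coefficients of $P$ lie in $\QQ(t)$. Every $\QQ$-linear combination of them has degree at most $K$, for a known integer $K\le(mn)^{O(1)}D$.
\item[(D2)] Each connected component of $\cH_r\cap\RR^n$ contains the limit of a sequence $\x_i$ such that $P(t_i,\Lambda\cdot\x_i,\Lambda)=0$ identically in $\Lambda$, for some positive $t_i\to0$.
\item[(D3)] The list is divided into blocks. A block consists of the images of one vector $\x\in\eps^{-2M}\bA[[\eps]]^n$ under the $2^b$ homomorphisms $\bA\to\CC$, where
\[
\bA=\QQ[\eta_1,\dots,\eta_b]/(\eta_1^2-\beta_1,\dots,\eta_b^2-\beta_b),\qquad\beta_j\in\QQ\setminus\{0\}.
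\]
The vector $\eps^{2M}\x$ is a polynomial function of $\eps$ and of the Hensel lift of a root, with coordinates in $\bA$, of a square system over $\QQ[\eps]$ taken modulo $\eps$. The function and the system have straight-line programs of length $(mn)^{O(1)}$. These programs, the $\beta_j$, the root and the inverse of the Jacobian matrix at the root are obtained with $(mn)^{O(1)}$ field operations in $\QQ$ and ring operations in $\bA$.
\end{itemize}

\begin{lemma}\label{lem:curve}
Let $W^\circ$ be a variety, $\x:W^\circ\to\CC^n$ a morphism, and $V\subset\CC^*\times W^\circ$ a closed algebraic subset, all defined over $\QQ$. Assume that the fibre of $V$ over the generic point $t$ has finitely many $\KK$-points, and let $\x^{(1)},\dots,\x^{(D)}$ be their images.
\begin{itemize}
\item[(a)] The coefficients of $P$ lie in $\QQ(t)$. Outside finitely many values of $t$, the polynomial $P(t,\Lambda\cdot\x,\Lambda)$ vanishes on $V$.
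\item[(b)] Let $\Gamma$ be the union of the components of $V$ that dominate $\CC^*$. Suppose that the curve $\Gamma$ has degree at most $K$ in a projective embedding in which, on each component, $x_1,\dots,x_n$ are quotients of linear forms with a common denominator. Then every $\QQ$-linear combination of coefficients of $P$ has degree at most $K$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The points of the fibre are algebraic over $\QQ(t)$ and are permuted by its Galois group. The polynomial $P(t,\Lambda\cdot\x,\Lambda)$ vanishes at the generic points of $\Gamma$, and the other components of $V$ lie over finitely many values of $t$.

(b) For a point $\mathfrak p$ of the smooth projective model of $\Gamma$, let $o(\mathfrak p)\ge0$ be the largest pole order of the $x_k$. It is at most the vanishing order of the common denominator, so $\sum_{\mathfrak p}o(\mathfrak p)\le K$. If $\mathfrak p$ lies over $t_0\in\PP^1$ with ramification index $e$, it accounts for $e$ of the vectors $\x^{(\nu)}$, each with pole order $o(\mathfrak p)/e$ at $t_0$. A combination of coefficients of $P$ has degree at most one in each $\x^{(\nu)}$. Its pole order at $t_0$ is therefore at most the sum of $o(\mathfrak p)$ over the points above $t_0$. In total it has at most $K$ poles.
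\end{proof}

\section{Algorithm and correctness}\label{sec:algo}

\subsection{Description}

\paragraph*{Data representation}
The input is $(H_0,\dots,H_n)$ and $r$. The output is a rational parametrization $(q_0,\dots,q_n,q)$ in $\QQ[T]$, where $q$ is squarefree and coprime to $q_0$. It encodes the points $(q_1(\tau),\dots,q_n(\tau))/q_0(\tau)$ with $q(\tau)=0$. Its degree is $\deg q$.

\paragraph*{Main subroutines and formal description}
We use two subroutines.

\smallskip\noindent{\sf Lead}. Its input is $\varphi=\varphi_0+\sum_k\varphi_kx_k$, with $\varphi_k\in\QQ[T,\zeta]/(\zeta^2)$ of degree at most $n$ in $T$. For a fixed deformation, it expands
\[
\prod_\nu\varphi(\x^{(\nu)})=P(t,\varphi_0,-\varphi_1,\dots,-\varphi_n)
\]
as a Laurent series in $t$ and returns the first nonzero coefficient.

\smallskip\noindent{\sf Filter}. Its input is a rational parametrization. It runs Gaussian elimination on $q_0H_0+\cdots+q_nH_n$ modulo $q$. Whenever a candidate pivot is a nonzero zero divisor, it splits the modulus by a gcd and continues with both factors. Finally it replaces $q$ by the product of the factors for which the rank is at most $r$. This keeps exactly the points of $\cH_r$.

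\medskip\noindent${\sf HankelSample}(H,r)$:
\begin{enumerate}
\item Take the deformation of Proposition~\ref{prop:first} if $\Delta_1\le\Delta_2$, and that of Proposition~\ref{prop:second} otherwise.
\item\label{step:f} Compute $f_0={\sf Lead}(1-\sum_kT^kx_k)$, and $f_k={\sf Lead}(T-x_k)$ for $1\le k\le n$. Let $f$ be the monic squarefree part of $T(T-1)f_0\cdots f_n$, and $d=\deg f$.
\item\label{step:kappa} Let $B$ be $2$ plus the sum of the squared coefficients of $f$. Put
\[
\kappa=B+(2B)^{d^2}\big(1+{\rm disc}(f)^{-2}\big).
\]
\item With $\lambda=(\kappa,\kappa^2,\dots,\kappa^n)$, compute $S+\zeta S_k={\sf Lead}(T-\lambda\cdot\x-\zeta x_k)$ for $1\le k\le n$.
\item With $S'=dS/dT$ and $G=\gcd(S,S')$, return
\[
{\sf Filter}(S'/G,\,-S_1/G,\dots,-S_n/G,\,S/G).
\]
\end{enumerate}

\subsection{Correctness}

Sections~\ref{sec:first} and~\ref{sec:second} establish the following two statements by explicit constructions.

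\begin{proposition}\label{prop:first}
Every input $(H,r)$ has a deformation of order $\Delta_1$.
\end{proposition}

\begin{proposition}\label{prop:second}
Every input $(H,r)$ has a deformation of order $\Delta_2$.
\end{proposition}

\begin{theorem}\label{thm:correct}
For every rational linear Hankel matrix $H$ and every $1\le r\le m-1$, the deterministic algorithm {\sf HankelSample} returns a rational parametrization of degree at most $\Delta$. The set it encodes lies in $\cH_r$ and meets every connected component of $\cH_r\cap\RR^n$.
\end{theorem}
\begin{proof}
By (D1), the $\x^{(\nu)}$ are algebraic over $\QQ(t)$, so we may expand them as Puiseux series in $t$. Let $Z\subset\CC^n$ be the set of values at $t=0$ of those without a pole, and let $\mu_\p$ be the number of them with value $\p$. Clearly $|Z|\le\Delta$. If $\x^{(\nu)}$ has a pole, let $\w_\nu\ne0$ be its coefficient of lowest order. Multiplying lowest order terms gives $P=t^e(R+O(t))$ for some integer $e$, where
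\begin{equation}\label{eq:R}
R(T,\Lambda)=U(\Lambda)\prod_{\p\in Z}(T-\Lambda\cdot\p)^{\mu_\p},\qquad U(\Lambda)=\prod_{\nu\text{ with a pole}}(-\Lambda\cdot\w_\nu).
\end{equation}

Let $C$ be a component, and let $\x^*=\lim\x_i\in C$ be given by (D2). Passing to the limit in $t_i^{-e}P(t_i,\Lambda\cdot\x_i,\Lambda)=0$ gives $R(\Lambda\cdot\x^*,\Lambda)=0$. By \eqref{eq:R}, $\x^*\in Z$. It remains to prove that the input of {\sf Filter} encodes $Z$.

We claim that $U(\lambda)\ne0$ and that $\p\mapsto\lambda\cdot\p$ is injective on $Z$. Multiplying lowest order terms again, we see that $U(T,T^2,\dots,T^n)$ divides $f_0\neq0$, and that $f_k\ne0$ vanishes at the $k$-th coordinate of each point of $Z$. By Cauchy's bound, the roots of $f$ have modulus at most $B<\kappa$. Hence $U(\lambda)\neq0$.

Let $\sigma$ be the least distance between two roots of $f$. From $|{\rm disc}(f)|\le\sigma(2B)^{d^2-1}$ we get $\kappa>1+2B/\sigma$. For $\p\ne\p'$ in $Z$, the nonzero coefficients of $\sum_k(p_k-p'_k)T^k$ have modulus between $\sigma$ and $2B$. By Cauchy's bound, $\kappa$ is not a root of this polynomial. This proves the claim.

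Since $U(\lambda)\ne0$, we have $S=R(T,\lambda)$ and $S_k=(\partial R/\partial\Lambda_k)(T,\lambda)$. By injectivity, $G=\prod_\p(T-\lambda\cdot\p)^{\mu_\p-1}$, and $S/G$ has the simple roots $\lambda\cdot\p$. Differentiating \eqref{eq:R} shows that $G$ divides $S_k$ and that, at $T=\lambda\cdot\p$,
\[
S'/G=\mu_\p\,U(\lambda)\prod_{\p'\ne\p}\lambda\cdot(\p-\p')\ne0,\qquad -S_k/G=p_k\,S'/G .
\]
So the parametrization encodes $Z$.
\end{proof}

The number $\kappa$ can be very long. The proof only requires it to be nonzero and to avoid fewer than $n\Delta^2$ further values. One may therefore skip Steps~\ref{step:f} and~\ref{step:kappa} and draw $\kappa$ uniformly from $\{1,\dots,2^sn\Delta^2\}$. The result is then correct with probability at least $1-2^{-s}$, for every input.

\section{Degree bounds and complexity}\label{sec:cost}

We begin with arithmetic in the algebras of (D3). The method is that of \cite{BCHS}, where the idea is credited to Li, Moreno Maza and Schost.

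\begin{lemma}\label{lem:mult}
For any commutative $\QQ$-algebra $\mathbb B$, a product in $\bA\otimes\mathbb B$ costs $2^b(b+2)^{O(1)}$ operations in $\mathbb B$.
\end{lemma}
\begin{proof}
Replace $\beta_j$ by $1+s(\beta_j-1)$, with $s$ a new variable. The coordinates of the product become polynomials of degree at most $b$ in $s$, so we may work modulo $s^{b+1}$. There $1+s(\beta_j-1)$ has an invertible square root with rational coefficients. Evaluate the $\eta_j$ at plus and minus these roots, one variable at a time. Then multiply pointwise, interpolate, and set $s=1$.
\end{proof}

\begin{theorem}\label{thm:cost}
On every input, {\sf HankelSample} performs $(mn)^{O(1)}\Delta^2$ arithmetic operations and zero tests in $\QQ$.
\end{theorem}
\begin{proof}
Since $\log\Delta=O(m)$, logarithmic factors are absorbed by $(mn)^{O(1)}$. We omit such factors in this proof.

Consider a call to {\sf Lead}. The product $\Pi=\prod_\nu\eps^{2M}\varphi(\x^{(\nu)})$ has $O(n\Delta)$ coefficients with respect to $T$ and $\zeta$. They are power series in $\eps$ by (D3). By (D1), they are also rational functions of degree at most $K'=K+2M\Delta$. So Pad\'e approximation recovers all of them from $\Pi$ modulo $\eps^{2K'+1}$, at cost $\Delta K'$. Their lowest terms at $t=0$ are then read off.

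To compute $\Pi$ to this precision, take a block of size $2^b$. Newton iteration, applied to the root and to the inverse Jacobian matrix, gives $\eps^{2M}\x$ at cost $2^bK'$ by Lemma~\ref{lem:mult}. Start from $\eps^{2M}\varphi(\x)$ and, for $j=1,\dots,b$, multiply the current polynomial by its conjugate under $\eta_j\mapsto-\eta_j$. After $j$ steps it has degree at most $n2^j$ in $T$, over a subalgebra of dimension $2^{b-j}$. Each step thus costs $2^bK'$, and the last one yields the product over the block. The block sizes add up to $\Delta$, and a product tree multiplies the results at cost $\Delta K'$.

Hence {\sf Lead} costs $(mn)^{O(1)}\Delta^2$, and it is called $2n+1$ times. In {\sf Filter} there are fewer than $\Delta$ splittings, and each branch makes $(mn)^{O(1)}$ operations on polynomials of degree at most $\Delta$. The power in Step~\ref{step:kappa} is obtained by repeated squaring. The other steps are quasi-linear in $\Delta$.
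\end{proof}

We now compare $\Delta$ with the number of points that any algorithm must be prepared to return. Let $b_0(m,n,r)$ be the largest number of connected components of $\cH_r\cap\RR^n$ over all inputs $H$.

\begin{proposition}\label{prop:bounds}
We have
\[
\Delta_1\le3^r\binom{c+r}{r}<5.31^m,\qquad\Delta_2\le4^{\min(n,r)}\binom{n+r+1}{r}.
\]
With $k=\min(n,c)$,
\[
\binom{k+r}{r}\le b_0(m,n,r)\le\Delta\le(r+1)\,4^r\binom{k+r}{r}.
\]
Moreover, $b_0(m,n,m-1)\ge2^n$ whenever $4n\le m$.
\end{proposition}
\begin{proof}
The binomial bounds follow from the identities $\sum_{i\le r}\binom{c+i-1}{i}=\binom{c+r}{r}$ and $\sum_i\binom ni\binom{r+1}{r-i}=\binom{n+r+1}{r}$. The numbers $A_N=\sum_j3^j\binom{N-j}{j}$ satisfy $A_0=A_1=1$ and $A_N=A_{N-1}+3A_{N-2}$. Hence $3^r\binom{c+r}{r}\le A_N\le((1+\sqrt{13})/2)^{N}<5.31^m$. Theorem~\ref{thm:correct} gives $b_0\le\Delta$, and the upper bound on $\Delta$ follows from $\binom{n+r+1}{r}\le(r+1)\binom{n+r}{r}$.

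For the first lower bound, let $\pi_\x=\theta^k+\sum_{i=1}^kx_i\theta^{i-1}$ and $h_\x=\sum_{j=1}^{k+r}\pi_\x(j)e_j$. Since $k+r\le M$, the equation $\tilde H(h_\x)y=0$ reads $\pi_\x(j)y(j)=0$ for $1\le j\le k+r$. It has a solution $y\ne0$ exactly when $\pi_\x$ vanishes at $k$ of these nodes. So $\cH_r\cap\RR^n$ consists of $\binom{k+r}{r}$ parallel affine subspaces.

For the second, let $\phi(u)=u^2(u-1)^2/\prod_{l=2}^5(u-l)$. Expand each $\phi(x_i)$ in partial fractions, and split the constant term of their sum into $m+1-4n$ equal parts. This gives $\sum_i\phi(x_i)=\sum_{j=1}^{m+1}1/\ell_j(\x)$, with affine functions $\ell_j$ that do not vanish on $\{0,1\}^n$. Let $V_j$ be the Vandermonde determinant of the nodes $1,\dots,m+1$ with $j$ removed, and put $h_\x=\sum_jV_j^2\ell_j(\x)e_j$. The Cauchy--Binet formula gives
\[
\det H(\x)=\Big(\prod_jV_j^2\ell_j(\x)\Big)\sum_i\phi(x_i).
\]
The function $\phi$ has strict local minima with value $0$ at $0$ and $1$. So every point of $\{0,1\}^n$ is an isolated real zero.
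\end{proof}

For $r=m-1$ we have $\binom{k+r}{r}=m$. The last assertion therefore shows that an upper bound on $b_0/\binom{k+r}{r}$ depending only on $r$ must be exponential. We do not know the best base.

\section{Proof of Proposition \ref{prop:first}}\label{sec:first}

\subsection{Critical equations}

The forms $e_1,\dots,e_N$ are a basis of the dual of $\cP_{N-1}$. Write $[h]_j$ for the coordinates of $h$ in this basis, so that $h(\xi)=\sum_j[h]_j\,\xi(j)$. Put
\[
(s_j,v_j)=\begin{cases}(t^{3M},\,t^{2j})&\text{if }1\le j\le M,\\ (t,\,0)&\text{if }M<j\le N,\end{cases}
\]
and define, on $\RR^n\times\cX_r$,
\[
\Phi_t(\x,h)=\|\x\|^2+\sum_{j=1}^N\frac{\big([h-h_\x]_j+s_jv_j\big)^2}{s_j}.
\]
This function has compact sublevel sets and satisfies condition (i) of Lemma~\ref{lem:penalty}. Condition (ii) holds because $\Phi_t(\x,h_\x)=\|\x\|^2+\sum_js_jv_j^2$. If $\Phi_t$ is bounded as $t\to0$, then $[h-h_\x]_j=O(\sqrt{s_j})\to0$, which gives (iii).

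Let $(\x,h)$ be a local minimizer. Define $\xi\in\cP_{N-1}$ by $\xi(j)=v_j+[h-h_\x]_j/s_j$ for $1\le j\le N$. The differential of $\Phi_t/2$ at $(\x,h)$ is
\[
(\x',h')\mapsto h'(\xi)+\sum_k\big(x_k-h_k(\xi)\big)x'_k .
\]
Hence $x_k=h_k(\xi)$, and
\[
h=h_0+\sum_{k=1}^nh_k(\xi)\,h_k+\sum_{j=1}^Ns_j\big(\xi(j)-v_j\big)e_j .
\]
By Lemma~\ref{lem:normal}(b), $\xi=y^2g$ with $y\ne0$ and $h(yL_j)=0$. So $(y,g)$ solves the $M$ equations
\begin{equation}\label{eq:F}
F_j:=t^{3M}\,y(j)\big(y(j)^2g(j)-t^{2j}\big)+\rho_j=0,\qquad1\le j\le M,
\end{equation}
where
\[
\rho_j=h_0(yL_j)+\sum_{k=1}^nh_k(y^2g)\,h_k(yL_j)+t\sum_{i=M+1}^Ny(i)^3g(i)L_j(i).
\]

Let $W^\circ$ be the variety of pairs $(y,g)\in\cP_r\times\cP_{c-1}$ with $y\ne0$, modulo $(y,g)\sim(\alpha y,\alpha^{-2}g)$. The formulas $x_k=h_k(y^2g)$ define a morphism $\x:W^\circ\to\CC^n$. The variety $W^\circ$ is the open subset $g_\infty\ne0$ of the bundle of lines
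\[
W=\PP\big(\mathcal O(-1)\oplus\mathcal O(-3)^{\oplus c}\big)\longrightarrow\PP^r,
\]
with fibre coordinates $(g_\infty:g)$. The monomials $g_\infty y_i$ and $g_ly_iy_jy_k$ in the coefficients embed $W$ as a projective variety of dimension $M$. Its degree is the top Segre class of the vector bundle \cite[Sections 3.1, 3.2]{Fulton}. This is the coefficient of $u^r$ in $(1-u)^{-1}(1-3u)^{-c}$, namely $\Delta_1$.

Every term of $F_j$ is either linear in $y$ and free of $g$, or cubic in $y$ and linear in $g$. So \eqref{eq:F} defines a linear section of $W$.

\subsection{Local equations at $t=\infty$}

\begin{lemma}\label{lem:start}
For every $H$, system \eqref{eq:F} has exactly $\Delta_1$ solutions in $W^\circ(\KK)$. Their images under $\x$ satisfy (D3).
\end{lemma}
\begin{proof}
Fix a subset $I\subset\{1,\dots,M\}$ with $c$ elements. Let $a=\max I$, and let $J$ be the complement of $I$, which has $r$ elements. A polynomial $y\in\cP_r$ is determined by its values on $J\cup\{a\}$, and $g\in\cP_{c-1}$ by its values on $I$. On the chart $y(a)=1$ we can thus define coordinates $u_1,\dots,u_M$ over $\KK$ by
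\[
\begin{array}{ll}
g(j)=t^{2j}u_j&\text{for }j\in I,\\
y(j)=\eps^{a-j}u_j&\text{for }j\in J,\ j<a,\\
y(j)=u_j&\text{for }j\in J,\ j>a.
\end{array}
\]
The coefficients of $y$ and of $\hat g=\eps^{2a}g$ lie in $\QQ[\eps,u]$. Modulo $\eps$ we have $\hat g=u_a\bar g$, where $\bar g=\prod_{i\in I\setminus\{a\}}\frac{\theta-i}{a-i}$. In the three cases above, $F_j-\rho_j$ equals respectively
\[
\begin{array}{l}
t^{3M+2j}\;y(j)\big(y(j)^2u_j-1\big),\\[2pt]
t^{3M+3j-a}\;u_j\big(u_j^2\hat g(j)-1\big),\\[2pt]
t^{3M+2j}\;u_j\big(\eps^{2(j-a)}u_j^2\hat g(j)-1\big).
\end{array}
\]
Divide $F_j$ by the displayed power of $t$. Its exponent is at least $2M+2$, while $\rho_j\in t^{2a+1}\QQ[\eps,u]$ and $a\le M$. We obtain a square system over $\QQ[\eps]$ in which $\rho_j$, and with it the input $H$, disappears modulo $\eps$. The reduced system is
\[
\begin{array}{rl}
-u_j=0&\text{for }j>a,\\
u_a-1=0,&\\
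y(j)\big(y(j)^2u_j-1\big)=0&\text{for }j\in I,\ j<a,\\
u_j\big(u_j^2u_a\bar g(j)-1\big)=0&\text{for }j\in J,\ j<a.
\end{array}
\]
Modulo $\eps$, $y$ depends only on the $u_j$ with $j>a$, so this system is triangular. Its first line gives $y=\bar y:=\prod_{i\in J}\frac{\theta-i}{a-i}$. The third line then gives $u_j=\bar y(j)^{-2}$, and the fourth gives $u_j=0$ or $u_j^2=1/\bar g(j)$. The fourth line has $a-c$ equations, so there are $3^{a-c}$ roots.

At each root the Jacobian matrix is triangular. Its diagonal entries are nonzero rational numbers: $-1$, $1$ and $\bar y(j)^3$ for the first three lines, and $-1$ or $2$ for the fourth. By Hensel's lemma, the roots lift to distinct simple solutions of \eqref{eq:F}.

Solutions coming from different sets $I$ are distinct, because the reduction of $[y]\in\PP^r(\KK)$ at $\eps=0$ has zero set $J$. There are $\binom{c+i-1}{i}$ sets $I$ with $a=c+i$. We have therefore found
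\[
\sum_{i=0}^r\binom{c+i-1}{i}3^i=\Delta_1=\deg W
\]
isolated points of a linear section of $W$. By (B1), there is no other solution.

For (D3), a block is given by $I$ and by the set of indices $j$ in the fourth line for which $u_j\neq0$ at the root. For these indices we take $u_j=\eta_j$ and $\beta_j=1/\bar g(j)$. Inverting the Jacobian matrix needs divisions by rational numbers only. Finally, $\eps^{2M}x_k=\eps^{2(M-a)}h_k(y^2\hat g)$ lies in $\QQ[\eps,u]$. All the polynomials involved have degree $O(1)$ in $u$ and $O(M)$ in $\eps$, so they can be expanded in $(mn)^{O(1)}$ operations.
\end{proof}

\subsection{Conclusion}

Let $V\subset\CC^*\times W^\circ$ be defined by \eqref{eq:F}. By Lemma~\ref{lem:start}, we may apply Lemma~\ref{lem:curve} with $D=\Delta_1$. Every local minimizer of $\Phi_t$ gives a point of $V$ over $t$ with the same $\x$. So Lemmas~\ref{lem:penalty} and~\ref{lem:curve}(a) yield (D2).

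The $F_j$ have degree at most $5M$ in $t$. They are therefore hyperplane sections of $\PP^1\times W$, embedded by $\mathcal O(5M)\boxtimes\mathcal O(1)$. This variety has degree $K=5M(M+1)\Delta_1$, so $\deg\Gamma\le K$ by (B1). On a component of $\Gamma$ where the coefficient $y_i$ is not identically zero, we have $x_k=y_ih_k(y^2g)/(y_ig_\infty)$. These are quotients of linear forms with a common denominator. Lemma~\ref{lem:curve}(b) gives (D1). \hfill$\Box$

\section{Proof of Proposition \ref{prop:second}}\label{sec:second}

\paragraph*{Critical equations}
Let $y_0,\dots,y_r$ be the coefficients of $y$. Put $x_0=1$, and $a_{jk}=1/(j+k+1)$ for $0\le j\le r$ and $0\le k\le n$. For $y$ on the unit sphere, define
\[
\Phi_t(\x,y)=\eps\,\|\tilde H(h_\x)y\|^2+\sum_{j,k}a_{jk}\,y_j^2x_k^2,\qquad\eps=1/t.
\]
Lemma~\ref{lem:penalty} applies: (i) holds with $\alpha=1/(n+r+1)$, and (ii) and (iii) follow from \eqref{eq:rank} and the compactness of the sphere. Local minimizers satisfy, for some $\mu$,
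\begin{equation}\label{eq:second}
\frac{\partial\Phi_t}{\partial x_k}=0\quad(1\le k\le n),\qquad\frac{\partial\Phi_t}{\partial y_j}=2\mu y_j\quad(0\le j\le r).
\end{equation}
We view these as equations in $(\x,\mu,y)\in\CC^{n+1}\times\PP^r$. If $x_0$ is treated as a variable multiplying $h_0$, they are homogeneous in $(x_0,\dots,x_n,\mu)$, where $\mu$ has weight two. At $\eps=0$ they become
\begin{equation}\label{eq:second0}
x_k\sum_{j=0}^ra_{jk}y_j^2=0,\qquad y_j\Big(\sum_{k=0}^na_{jk}x_k^2-\mu\Big)=0 .
\end{equation}

\paragraph*{Solutions}
Let $A$ be the matrix $(a_{jk})$ bordered by a column of ones. A nontrivial combination of $l$ columns of $A$ is a nonzero rational function of $j$ with numerator of degree less than $l$. It therefore has fewer than $l$ zero entries. It follows that all square submatrices of $A$ are invertible, and that a nontrivial combination of $l$ rows also has fewer than $l$ zero entries.

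Take a solution of \eqref{eq:second0} with $(x_0,\dots,x_n)\ne0$ and $y\ne0$. Let $X=\{k\ge1:x_k\ne0\}$ and $Y=\{j:y_j\ne0\}$. The first group of equations gives $|X|<|Y|$. The second gives $|Y|<|X|+2$, and even $|Y|<|X|+1$ if $x_0=0$. Hence $x_0\ne0$ and $|Y|=|X|+1$.

Conversely, fix such a pair $(X,Y)$, and normalize $x_0=y_{\min Y}=1$. The equations indexed by $X$ give an invertible linear system for the other $y_j^2$, $j\in Y$. Those indexed by $Y$ give an invertible linear system for $\mu$ and the $x_k^2$, $k\in X$. By the count of zero entries, none of these squares is zero. For the same reason, the second factors in \eqref{eq:second0} are nonzero rational numbers for $k\notin X$ and for $j\notin Y$.

We obtain $4^{|X|}$ roots, which form a block with $b=2|X|$. Up to permutations, the Jacobian matrix at these roots is block diagonal. Its blocks are the nonzero factors just mentioned and the matrices of the two linear systems, with rows and columns scaled by nonzero constants or by generators $\eta_j$. Since $\eta_j^{-1}=\eta_j/\beta_j$, it can be inverted as (D3) requires. Altogether there are $\sum_i\binom ni\binom{r+1}{i+1}4^i=\Delta_2$ simple roots, and they lift to solutions of \eqref{eq:second}.

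There is no other solution over $\KK$. Indeed, given a solution, scale $(x_0,\dots,x_n)$ and $y$ so that in each vector the least valuation is zero. By the second group in \eqref{eq:second}, the rescaled $\mu$ has nonnegative valuation. Setting $\eps=0$ gives one of the roots above, and the lift of a simple root is unique.

\paragraph*{Conclusion}
We have proved (D3), and Lemmas~\ref{lem:penalty} and~\ref{lem:curve}(a) give (D2). For (D1), choose an affine chart of $\PP^r$ that meets all components of $\Gamma$. Apply (B2) to the blocks $\eps$, $(\x,\mu)$ and $y$. The degree of $\Gamma$ is at most the sum of the coefficients of
\[
(\vartheta_0+2\vartheta_1+\vartheta_2)^{r+1}(\vartheta_0+\vartheta_1+2\vartheta_2)^n\quad\bmod\ (\vartheta_0^2,\vartheta_1^{n+2},\vartheta_2^{r+1}).
\]
The part free of $\vartheta_0$ is $2\Delta_2\,\vartheta_1^{n+1}\vartheta_2^r$. Taking $\vartheta_0$ from a given factor contributes at most $2\Delta_2$, since taking the missing variable $\vartheta_1$ or $\vartheta_2$ from that factor instead gives a term of the first part that is at least as large. Lemma~\ref{lem:curve}(b) now gives (D1) with $K=2(n+r+2)\Delta_2$. \hfill$\Box$

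\section{The regular case}\label{sec:regular}

We say that $H$ satisfies Property $\sfG$ if, for $0\le p\le r$, the Jacobian matrix of $\tilde H_p(h_\x)y$ with respect to $(\x,y)$ has full row rank at every complex zero with $y\ne0$. This is the assumption of \cite{HNS15}, written without normalizing $y$. It forces $\cH_r=\emptyset$ when $n<c$. For $n\ge c$, put
\[
\gamma_i=2^i\binom{c+r}{c+i}\binom{c+i-1}{i},\qquad\Delta_\sfG=\sum_{i=0}^{\min(r,\,n-c)}\gamma_i .
\]
We keep the recursion on fibres of \cite{SS03,HNS15}. The gain comes from a smaller Lagrange system, and from the fact that ranks below $r$ can be ignored.

\begin{theorem}\label{thm:regular}
Let $H$ satisfy $\sfG$, and let $n\ge c$. There is a probabilistic algorithm, using $(mn)^{O(1)}\Delta_\sfG^2$ operations in $\QQ$, with the following property. If its successive choices of coordinates, fibres and charts lie in suitable nonempty Zariski open sets, then with probability at least $3/4$ it returns a rational parametrization of at most $\Delta_\sfG$ points of $\cH_r$ that meet every connected component of $\cH_r\cap\RR^n$. Moreover, $\Delta_\sfG$ is at most $\Delta_1$ and at most \eqref{eq:old}.
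\end{theorem}
\begin{proof}
For $k=n,n-1,\dots,c$, the current matrix has $k$ variables. Apply a generic linear change of these variables. If $k\le M$, solve
\begin{equation}\label{eq:lag}
\tilde H(h_\x)y=0,\qquad h_j(y^2g)=0\quad(1\le j<k)
\end{equation}
for $(\x,y,g)\in\CC^k\times\PP^r\times\PP^{c-1}$, in generic affine charts. Then give $x_k$ a generic value; by Sard's theorem this preserves $\sfG$. The output is the union of the points $\x$ found, written in the original coordinates. It is assembled with the standard routines used in \cite{HNS15}, whose cost is within the stated bound.

\emph{The solutions are simple.} By $\sfG$, the first group in \eqref{eq:lag} defines a smooth variety, empty or of dimension $k-1$. On it the numbers $h_1(y^2g),\dots,h_k(y^2g)$ do not all vanish, since otherwise $z=yg$ would annihilate the Jacobian matrix. So they define a morphism to $\PP^{k-1}$. After a generic change of variables, $(0:\dots:0:1)$ is a regular value, and all solutions of \eqref{eq:lag} are simple. By (B2), their number is at most the coefficient of $\vartheta_1^k\vartheta_2^r\vartheta_3^{c-1}$ in
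\begin{equation}\label{eq:bez}
(\vartheta_1+\vartheta_2)^M(2\vartheta_2+\vartheta_3)^{k-1}.
\end{equation}
This coefficient is $\gamma_{k-c}$, and it is zero for $k>M$.

\emph{Every component is reached.} Let $C$ be a component for the current matrix. The linear forms bounded above on $C$ form a convex semi-algebraic set, whose boundary lies in a proper algebraic subset. A form $\ell$ in its interior attains its maximum on $C$, because $\ell(\x)+\alpha\|\x\|_\infty$ is bounded above on $C$ for some $\alpha>0$. So, in generic coordinates, either $x_k(C)=\RR$ or $x_k$ attains an extremum at some $\x^*\in C$. In the first case, $C$ contains a component for the next matrix; this cannot happen for $k=c$. It remains to show that $\x^*$ extends to a solution of \eqref{eq:lag}.

Suppose that $\rank H(\x^*)<r$, and take a real $y^*\ne0$ with $\tilde H_{r-1}(h_{\x^*})y^*=0$. Fix $a\in\RR$. By $\sfG$, the equations $\tilde H_{r-1}(h_\x-se_a)y=0$ in $(\x,y,s)$ have a Jacobian matrix of full row rank at $(\x^*,y^*,0)$. Near this point they imply $\rank H(\x)\le r$, and so $\x\in C$. Hence there is a Lagrange multiplier $z\ne0$ for the function $x_k$. By $\sfG$, the derivatives in $(\x,y)$ determine $z$, so it does not depend on $a$. The derivative in $s$ gives $y^*(a)z(a)=0$ for all $a$, which is absurd.

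So the rank is $r$. Let $y\neq0$ be a real kernel vector of $\tilde H(h_{\x^*})$. By $\sfG$, there is a multiplier $z$ in the left kernel with $h_j(yz)=0$ for $1\le j<k$ and $h_k(yz)=1$. Lemma~\ref{lem:normal}(a) gives $z=yg$ with $g\ne0$, as required.

\emph{Cost.} We use \cite[Proposition 5]{SS18}. With probability at least $7/8$, it parametrizes the simple solutions of a square multi-homogeneous system; otherwise it fails or returns fewer points. Up to polynomial and logarithmic factors, its cost is the product of the bound (B2) and the same bound with an extra block of one variable, of degree one in each equation.

Here the first bound is $\gamma_{k-c}$. The second is $\gamma_{k-c}$ plus at most six terms, obtained by removing one factor from \eqref{eq:bez}. Each is at most $M\binom{M}{k'}\binom{k-1}{c'}2^{k-c+1}$, with $k'\in\{k-1,k\}$ and $c'\in\{c-2,c-1\}$, and so at most $2M^3\gamma_{k-c}$. Repeating each call $O(\log m)$ times and keeping the largest output gives the stated cost and probability.

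\emph{Comparison.} The number $\Delta_1$ is the residue at $0$ of $u^{-r-1}(1-u)^{-1}(1-3u)^{-c}\,du$. Substituting $u=v/(1+v)$ turns it into the coefficient of $v^r$ in $(1+v)^{c+r}(1-2v)^{-c}$, which is $\gamma_0+\dots+\gamma_r$. Hence $\Delta_\sfG\le\Delta_1$.

Next, $\gamma_0$ is the first term of \eqref{eq:old}. For $0\le\ell\le i\le r$, the $\ell$-th term of $\delta(m,c+i,r)$ divided by $2^{-i}\binom i\ell\gamma_i$ equals
\[
\binom{c+i}{\ell}\binom r\ell\Big/\left(\binom{c-1+\ell}{\ell}\binom{r-i+\ell}{\ell}\right)\ge1 .
\]
Summing over $\ell$ gives $\gamma_i\le\delta(m,c+i,r)$.
\end{proof}

\section{Comparison of degrees}\label{sec:compare}

We have not implemented the algorithms. Table~\ref{tab} compares our proved bounds with the output degrees observed on random inputs in \cite[Section 7]{HNS15}. In the first seven rows, the bound valid for all inputs is already below the observed degree. The last row has $n=c$, where $\cH_r$ is finite for regular inputs. There $\Delta$ is larger, and Theorem~\ref{thm:regular} gives the observed value.

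\begin{table}[h]
\centering
\begin{tabular}{|c|c||c|c|}
\hline
$(m,r,n)$&observed in \cite{HNS15}&$\Delta$ (all inputs)&$\Delta_\sfG$ (under $\sfG$)\\
\hline\hline
$(3,2,8)$&39&13&13\\
$(4,2,8)$&143&64&64\\
$(4,3,8)$&264&40&40\\
$(5,2,10)$&311&151&151\\
$(5,3,7)$&1058&334&334\\
$(5,4,6)$&1335&121&121\\
$(6,5,4)$&726&364&236\\
$(6,4,3)$&35&925&35\\
\hline
\end{tabular}
\caption{Observed degrees and proved bounds}\label{tab}
\end{table}

\end{document}
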